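# A counting proof of the optimal rates of convergence for interpolation with random design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohler and Krzyżak proved upper and lower bounds on the $L_1$ error with which a $(p,C)$-smooth function can be recovered from its exact values at $n$ random points. We give a short, self-contained proof of their results. One count of subsets supplies the probabilistic part of both upper bounds, and one change of sign gives both lower bounds. The upper bounds come out without a logarithmic factor and without restriction to integer $p$. We also correct the constant in the lower bound for two-point designs.

*AMS classification:* Primary 62G08; secondary 62G05.

*Key words and phrases:* Exchangeability, interpolation, $L_1$ error, minimax rate, nearest neighbors.

## 1. Introduction

Consider an i.i.d. sequence $X,X_1,X_2,\dots$ in $\mathbb R^d$ with distribution $\mu$, and an unknown function $m:\mathbb R^d\to\mathbb R$. An estimate $m_n(x)$ is a measurable function of $x$ and of the data
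$$(X_1,m(X_1)),\dots,(X_n,m(X_n)).$$
Its risk is
$$L(m_n,m)=\mathbf E\int|m_n(x)-m(x)|\,\mu(dx).$$

Kohler and Krzyżak (2013) showed that, for smoothness $p$ and uniform design, no estimate has a better rate than $n^{-p/d}$. They attained this rate by nearest neighbor methods in two cases: for $p\le1$ and any bounded design (up to a logarithm if $p=d=1$), and for $d=1$, integer $p$ and regular design. They also showed that rates beyond $1/n$ are impossible for general bounded designs. Later work treats adaptive designs (Kohler (2014)), the supremum norm (Bauer et al. (2017)) and Sobolev classes in any dimension under uniform design (Krieg, Novak and Sonnleitner (2022), Krieg and Sonnleitner (2024)).

The original proofs of the upper bounds use a covering inequality from Györfi et al. (2002), two tail integrals, a splitting of the sample into blocks, and a remainder formula for polynomial interpolation. The shortest alternatives we know use a separate tool for each bound. For arbitrary designs, one packs disjoint balls around the sample points, which also removes the logarithm (cf., e.g., Liitiäinen, Lendasse and Corona (2008) or Biau and Devroye (2015), Chapter 2). For regular designs, one bounds the moments of the $k$-th nearest neighbor distance by means of beta or gamma integrals (cf., e.g., Biau and Devroye (2015) or Leluc et al. (2023), Lemma 3).

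Our simplification is that one elementary count does both jobs. Add $k$ new points to the sample, and ask whether all of them are closer to a fixed point $z$ than its $k$-th nearest neighbor. By symmetry, this has probability at most $\binom{2k-1}{k}/\binom{n+k}{k}$. With $k=1$, integration over $z$ gives the first upper bound. With $k=\lceil p\rceil$, Rolle's theorem gives the second. No covering inequality, tail integral, sample splitting, order statistic density or remainder formula is needed.

The ingredients have earlier sources. The count belongs to the classical theory of exceedances (cf. Wilks (1942) or Gumbel and von Schelling (1950)). Its use for $k=1$ is a dual form of the packing argument, and the repeated use of Rolle's theorem is standard. For the lower bounds we claim no new idea. Bumps with random signs go back to Bakhvalov (1959) (cf. also Stone (1982)) and are used by Kohler and Krzyżak. We shorten their argument by running it at a single point, once for both bounds.

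Section 2 states the four theorems, and Section 3 contains the complete proofs.

## 2. Main results

Throughout, $p>0$, $C>0$, $k=\lceil p\rceil$ and $\beta=p-k+1\in(0,1]$.

**Definition 1** *We call $m:\mathbb R^d\to\mathbb R$ $(p,C)$-smooth if each partial derivative $Dm$ of order $k-1$ exists and*
$$|Dm(x)-Dm(z)|\le C\,\|x-z\|^\beta\qquad(x,z\in\mathbb R^d).$$

Order $X_1,\dots,X_n$ by their distance from $x$, breaking ties by indices. The nearest neighbor estimate $m_{n,1}(x)$ is the value of $m$ at the first of these points.

**Theorem 1** *Let $p\le1$, let $m$ be $(p,C)$-smooth and let $\mu([0,1]^d)=1$. Then for all $n\ge1$*
$$L(m_{n,1},m)\le C\,(3\sqrt d)^p\,n^{-p/d}.$$

For $d=1$, let $\hat p_x$ be the polynomial of degree less than $k$ that agrees with $m$ at the first $k$ points in this order, and put $m_{n,k}(x)=\hat p_x(x)$. If $\mu$ has no atoms, these points are almost surely distinct, so the estimate is well defined.

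**Theorem 2** *Let $d=1$ and let $m$ be $(p,C)$-smooth. Suppose that $\mu$ has no atoms, that $\mu([0,1])=1$, and that for some $c>0$*
$$\mu([x-r,x+r])\ge c\,r\qquad(x\in[0,1],\ 0<r\le1).\tag{1}$$
*Then for all $n\ge k$*
$$L(m_{n,k},m)\le\sup_{x\in[0,1]}\mathbf E|m_{n,k}(x)-m(x)|\le C\,(4k/c)^p\,n^{-p}.$$

The next theorem shows that both rates are optimal.

**Theorem 3** *Let $\mu$ be uniform on $[0,1]^d$. There is $c_0=c_0(p,C,d)>0$ such that for every $n\ge1$ and every estimate $m_n$, some $(p,C)$-smooth $m:\mathbb R^d\to[-1,1]$ satisfies*
$$L(m_n,m)\ge c_0\,n^{-p/d}.$$

Without a condition such as (1), smoothness cannot improve the rate beyond $1/n$. Write $\bar0=(0,\dots,0)$ and $\bar1=(1,\dots,1)$.

**Theorem 4** *For every $n\ge1$ and every estimate $m_n$ there are a distribution $\mu$ on $\{\bar0,\bar1\}$ and an infinitely differentiable $m:\mathbb R^d\to[-1,1]$, vanishing outside $[-1,1]^d$, such that*
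$$L(m_n,m)\ge\frac{n^n}{(n+1)^{n+1}}\ge\frac1{4n}.$$
*The middle term cannot be replaced by a larger number.*

**Remark.** Theorems 1–3 contain the theorems with the same numbers in Kohler and Krzyżak's preprint of December 5, 2012. Theorem 4 is stated there with the bound $1/(2n)$, which rests on the incorrect inequality $(1-1/n)^n\ge1/2$. Since $n^n/(n+1)^{n+1}<1/(en)$, the last assertion of Theorem 4 shows that this constant is too large. The rate $1/n$ is unaffected.

## 3. Proofs

### 3.1. Proof of Theorem 1

Let $R_k(z)$ be the distance from $z$ to its $k$-th nearest neighbor among $X_1,\dots,X_n$, and let
$$B_k(z)=\{u\in\mathbb R^d:\|u-z\|<R_k(z)\}.$$
Both upper bounds rest on the following count.

**Lemma 1** *For every distribution $\mu$, every $z\in\mathbb R^d$ and all integers $1\le k\le n$,*
$$\mathbf E\{\mu(B_k(z))^k\}\le\binom{2k-1}{k}\Big/\binom{n+k}{k}\le\Big(\frac{2k-1}{n}\Big)^k.$$

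**Proof.** The left-hand side is the probability that $X_{n+1},\dots,X_{n+k}$ all fall into $B_k(z)$. Call an index $i\le n+k$ *near* if fewer than $2k$ indices $j\le n+k$ satisfy $\|X_j-z\|\le\|X_i-z\|$. The ball $B_k(z)$ contains at most $k-1$ of the first $n$ points. So if all $k$ new points fall into it, all $k$ new indices are near.

At most $2k-1$ indices are near, as the definition shows when applied to the farthest of them. Hence at most $\binom{2k-1}{k}$ of the $\binom{n+k}{k}$ sets of $k$ indices consist of near indices. By symmetry, each set does so with the same probability. This proves the first inequality. The quotient equals $\prod_{i=1}^k\frac{k-1+i}{n+i}$, which gives the second. □

**Proof of Theorem 1.** Put $R=R_1(X)\le\sqrt d$. If $R>0$, take a cube in $[0,1]^d$ of side $R/(3\sqrt d)$ that contains $X$. Each point $z$ of this cube is within $R/3$ of $X$, and therefore at least $2R/3$ away from $X_1,\dots,X_n$. Thus $X\in B_1(z)$. By Fubini's theorem and Lemma 1,
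$$\mathbf E\Big\{\Big(\frac{R}{3\sqrt d}\Big)^d\Big\}\le\int_{[0,1]^d}\mathbf P\{X\in B_1(z)\}\,dz\le\frac1n.$$
Since $p\le d$, smoothness and Jensen's inequality give
$$L(m_{n,1},m)\le C\,\mathbf E\{R^p\}\le C\,(\mathbf E\{R^d\})^{p/d}\le C\,(3\sqrt d)^p\,n^{-p/d}.\qquad\square$$

### 3.2. Proof of Theorem 2

Fix $x\in[0,1]$, and put $R=R_k(x)\le1$ and $I=[x-R,x+R]$. Almost surely, $h=m-\hat p_x$ has $k$ distinct zeros in $I$. By Rolle's theorem, each of $h,h',\dots,h^{(k-1)}$ has a zero in $I$. Since $\hat p_x^{(k-1)}$ is constant, smoothness gives $|h^{(k-1)}|\le C(2R)^\beta$ on $I$. Integrating $k-1$ times, each time from a zero, we get $|h|\le C(2R)^p$ on $I$.

Letting $r\uparrow R$ in (1) shows that $cR\le\mu(B_k(x))$, and this is trivial if $R=0$. Since $p\le k$, Jensen's inequality and Lemma 1 yield
$$\mathbf E|m_{n,k}(x)-m(x)|\le C\Big(\frac2c\Big)^p\big(\mathbf E\{\mu(B_k(x))^k\}\big)^{p/k}\le C\Big(\frac{4k}{cn}\Big)^p.$$
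It remains to integrate with respect to $\mu$. □

### 3.3. Proof of Theorem 3

Both lower bounds follow from the next lemma.

**Lemma 2** *Let $g_1,\dots,g_N$ be bounded measurable functions such that the sets $A_j=\{g_j\ne0\}$ are disjoint and $\mu(A_j)\le q\le1$. For every estimate $m_n$, one of the functions $m=\sum_j\varepsilon_jg_j$ with $\varepsilon_j\in\{-1,1\}$ satisfies*
$$L(m_n,m)\ge(1-q)^n\sum_{j=1}^N\int|g_j|\,d\mu.$$

**Proof.** Choose the signs by independent fair coin tosses, independently of the design. Fix $x\in A_j$, and condition on the design and on all signs except $\varepsilon_j$. With probability at least $(1-q)^n$, no design point lies in $A_j$. In that case $a=m_n(x)$ does not depend on $\varepsilon_j$, and the conditional mean error at $x$ is
$$\tfrac12|a-g_j(x)|+\tfrac12|a+g_j(x)|\ge|g_j(x)|.$$
Hence $\mathbf E|m_n(x)-m(x)|\ge(1-q)^n|g_j(x)|$. Integrate over $A_j$ and sum over $j$. The claimed bound holds on average over the signs, and therefore for some choice of them. □

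**Proof of Theorem 3.** Fix an infinitely differentiable $g\not\equiv0$ with compact support in $(0,1)^d$. After multiplication by a small constant, it satisfies
$$|g|\le1,\qquad|Dg|\le C/2,\qquad\|\nabla Dg\|\le C$$
for all partial derivatives $D$ of order $k-1$. Let $M=\lceil2n^{1/d}\rceil$ and let $j$ range over $\{0,\dots,M-1\}^d$. Every sum $G=\sum_j\pm g(\cdot-j)$ obeys the same three bounds, because its terms have disjoint supports. Therefore
$$|DG(x)-DG(z)|\le C\min\{1,\|x-z\|\}\le C\|x-z\|^\beta.$$
As $p=k-1+\beta$, the function $x\mapsto M^{-p}G(Mx)$ is also $(p,C)$-smooth, and it takes values in $[-1,1]$.

Apply Lemma 2 to $g_j(x)=M^{-p}g(Mx-j)$ and $q=M^{-d}\le1/(2n)$. Since $(1-q)^n\ge1-nq\ge1/2$ and $M\le3n^{1/d}$, some choice of signs gives
$$L(m_n,m)\ge\frac12\,M^{-p}\int|g(x)|\,dx\ge\frac{\int|g(x)|\,dx}{2\cdot3^p}\;n^{-p/d}.\qquad\square$$

### 3.4. Proof of Theorem 4

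Take an infinitely differentiable $g_1:\mathbb R^d\to[0,1]$ with support in $(-1,1)^d$ and $g_1(\bar0)=1$. Let $\mu$ put mass $q=1/(n+1)$ at $\bar0$ and the rest at $\bar1$. By Lemma 2 with $N=1$, one of $m=\pm g_1$ satisfies
$$L(m_n,m)\ge q(1-q)^n=\frac{n^n}{(n+1)^{n+1}}=\frac1n\Big(1-\frac1{n+1}\Big)^{n+1}\ge\frac1{4n}.$$

For the last assertion, consider the estimate that returns the observed value at each design point and $0$ elsewhere. Every admissible $m$ has $m(\bar1)=0$ by continuity. If $\mu(\{\bar0\})=t$, the risk is therefore $|m(\bar0)|\,t(1-t)^n\le t(1-t)^n$, and the right-hand side is largest at $t=1/(n+1)$. □
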